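\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}

\title{Sharp Efficiency Guarantees for\\ Demand Response Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demand response offers a recourse between the day-ahead and real-time electricity markets. Muthirayan \emph{et al.} proposed trading it through call options, and placed the resulting system cost between that of an ideal spot market and that of no demand response. We determine what share of the spot market's saving options can guarantee. We assume risk-neutral price takers, a bounded expected real-time price, a first unit of curtailment cheaper than day-ahead energy, and a curtailment capacity that does not constrain the planner and does not exceed the day-ahead purchase made without demand response. Competitive equilibria exist for any $K$ strike prices, and we characterize the best guarantee for strikes chosen without knowing the wind and price distributions. For quadratic disutility it equals $1/\cosh^2\tau$, where $\cosh((K+\frac12)\tau)=\sqrt R\cosh(\tau/2)$. Here $R$ is the ratio of the real-time price bound to the day-ahead price, both net of the initial marginal disutility. Explicit strikes secure this share at every equilibrium; for one strike it is $4/(1+\sqrt R)^2$. In the quadratic case we also bound the value of full information. The best single option then has a worst-case share between $2/(10+\ln R)$ and $2/(2+\ln R)$, and as $K\to\infty$ full information reduces the worst-case loss by a factor of exactly three.
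\end{abstract}

\section{Introduction}

A load serving entity (LSE) with wind generation commits to most of its energy a day ahead, when its forecasts are poor, and covers any shortfall in real time. Flexible consumers give it a third opportunity. Once the forecast improves, it can ask an aggregator of these consumers to curtail load. A spot market at this intermediate time would be efficient, but is costly to organize. Muthirayan, Kalathil, Li, Poolla and Varaiya \cite{source} proposed that the aggregator sell call options on curtailment instead. Their main results give a competitive equilibrium for one strike price and a condition satisfied by the best strike. They also show that a redesigned options market costs no less than the spot market and no more than doing without demand response.

\emph{How much of the value of demand response do options recover?} Call the saving from options, divided by the saving from the spot market, the efficiency. The comparison in \cite{source} says that efficiency lies between zero and one. The evidence that it is high comes from a simulation with one wind distribution.

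\emph{How should strike prices be set when the distributions are unknown?} The optimal strike in \cite{source} depends on the conditional densities of wind, and its authors note that the operator may lack the information to compute it. One would like strikes that depend on a few known quantities, and a rule for how many to list.

We answer both questions for risk-neutral price takers under Assumptions \ref{as:order}--\ref{as:size} below. These add the following to the model of \cite{source}. The expected real-time price has a known bound. The first unit of curtailment is cheaper than day-ahead energy. Curtailment capacity is ample for the planner, but no larger than the day-ahead purchase made without demand response.

\subsection{Our Contributions}
\begin{itemize}
\item First, we allow $K$ strike prices and make the aggregator's forecast of exercise explicit. A competitive equilibrium then exists for every choice of positive strikes (Theorem \ref{thm:exist}).
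\item Second, we find the exact efficiency that $K$ strikes can guarantee without distributional information (Theorem \ref{thm:main}). It holds at every equilibrium, with the LSE choosing its day-ahead purchase freely. For quadratic disutility we give the guarantee and the strikes in closed form for all $K$ (Theorem \ref{thm:quad}). With the prices and disutility of the case study in \cite{source}, one strike guarantees $83\%$ and two guarantee $94\%$.
\item Third, for quadratic disutility we study a designer who knows the distributions (Theorem \ref{thm:informed}). The worst-case efficiency of the best single option is asymptotic to $2/\ln R$, where $R$ measures the price range. Hence the optimal strike of \cite{source} has no positive guarantee independent of $R$. We also find the exact leading term of the worst-case loss as $K\to\infty$.
\end{itemize}

\subsection{Related Work}

\emph{Options in Electricity Markets}: The closest work is \cite{source}, from which we take the model. Options have also been studied for interruptible supply \cite{kamat}, for reducing payment volatility \cite{alshehri}, and for managing imbalance risk \cite{spyrou}. Zhu \emph{et al.} \cite{zhu} optimize the strike of a reserve product subject to availability incentives. H\"ubner \cite{hubner} uses quantization to select finitely many state-contingent contracts. We are not aware of an earlier sharp worst-case comparison between options and the spot market in this setting.

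\emph{Finite Menus}: Imitating a convex cost by a ladder of options goes back to work on pollution control \cite{roberts,unold}. Mart\'inez-de-Alb\'eniz and Simchi-Levi \cite{martinez} bound a different loss, caused by strategic competition among option suppliers. Losses of order $1/K^2$ are known for priority service \cite{chao}, and for nonlinear pricing, where Bergemann \emph{et al.} \cite{bergemann} develop the link with quantization. That rate is therefore expected. Our contribution lies in the exact values, and in their validity at equilibrium when a day-ahead decision couples the states.

\emph{Robust Pricing}: Wang \cite{wang} and van Eck \emph{et al.} \cite{vaneck} find optimal finite menus for the revenue from a single item under moment information. Our reduction leads to a problem with similar information, namely a mean and a support, but with a welfare objective and a convex cost. Power-law tails, which we use in one example, are familiar worst cases in this literature; see for instance \cite{bhm}.

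\emph{Techniques}: Treating a contract's delivery rate as given is an idea of Dubey \emph{et al.} \cite{dubey}. Bounding all equilibria through one fixed deviation follows the smoothness method \cite{roughgarden}. The randomly shifted grid in the proof of Theorem \ref{thm:informed} adapts companding and dithering from quantization \cite{gray}.

Section \ref{sec:prelim} describes the model and Section \ref{sec:planner} the benchmark. Section \ref{sec:options} states the main results, Section \ref{sec:case} evaluates them, and Section \ref{sec:concl} concludes. Proofs follow the references.

\section{Preliminaries}\label{sec:prelim}

The LSE must serve a known load $l$. It buys $q\ge0$ units a day ahead at price $\pi$. It then observes an information state $s$ and obtains a curtailment $y_s$. Finally wind $w\ge0$ is realized, and the LSE buys $(l-q-y_s-w)_+$ in real time. Surplus energy is spilled.

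\subsection{Model Uncertainties}
The state $s\in[0,1]$ has a density. Given $s$, wind has a density with distribution function $P_s$, and is independent of the real-time price, whose conditional mean is $\pi^{rt}_s$.

\begin{assumption}\label{as:order}
$P_s(z)$ is nonincreasing in $s$ for each $z$. The price $\pi_s^{rt}$ is strictly decreasing in $s$ and lies in $[0,\bar\pi]$.
\end{assumption}

With $z$ units secured, the expected real-time cost and the marginal value of energy are
\[
h_s(z)=\pi_s^{rt}\,\E[(l-z-w)_+\mid s],\qquad v_s(z)=-h_s'(z)=\pi^{rt}_sP_s(l-z).
\]
The function $v_s$ is continuous and nonincreasing, takes values in $[0,\bar\pi]$, and vanishes for $z\ge l$. We often omit the subscript $s$.

\subsection{Decision Making of Players}
All players minimize expected cost.

\noindent\textbf{Load Serving Entity:} The LSE bears the cost $\pi q+\E h(q+y)$ and pays the aggregator.

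\noindent\textbf{Aggregator:} The aggregator can curtail up to $Y<l$ units, at disutility $\phi(y)$.

\begin{assumption}\label{as:phi}
$\phi$ is strictly convex and continuously differentiable on $[0,Y]$, with $\phi(0)=0$. Writing $a=\phi'(0)$, we have $0\le a<\pi<\bar\pi\le\phi'(Y)$.
\end{assumption}

At a spot price $\lambda$ the aggregator would earn $\phi^*(\lambda)=\max_{0\le y\le Y}(\lambda y-\phi(y))$.

\noindent\textbf{Social Planner:} A \emph{schedule} is a pair $(q,y)$ with $q\ge0$ and $y_s\in[0,Y]$ measurable in $s$. The planner minimizes the system cost
\[
J(q,y)=\pi q+\E[\phi(y)+h(q+y)].
\]

\section{Optimal Scheduling for the Social Planner}\label{sec:planner}

\subsection{Scheduling without Demand Response}
Without curtailment the least cost is $J_{ndr}=\min_qJ(q,0)$.

\begin{assumption}\label{as:size}
$\E v(Y)\ge\pi$. Equivalently, some minimizer of $J(\cdot,0)$ is at least $Y$.
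\end{assumption}

We fix $l,Y,\phi,\pi,\bar\pi$ satisfying Assumption \ref{as:phi} throughout. An \emph{environment} is a joint law of state, wind and real-time price, as in Section \ref{sec:prelim}, that satisfies Assumptions \ref{as:order} and \ref{as:size}.

\subsection{Scheduling with Demand Response}
The \emph{gain} of a schedule is $G(q,y)=J_{ndr}-J(q,y)$. Let $G^*$ be its maximum, which is the gain of the spot market \cite[Theorem 1]{source}. Replacing day-ahead energy by a constant curtailment shows that $G^*\ge\phi^*(\pi)>0$. The \emph{efficiency} of a schedule is $G(q,y)/G^*$.

The following lemma compares a schedule with the optimum using only the schedule's own marginal values.

\begin{lemma}\label{lem:dual}
Let $(q,y)$ be a schedule in which $q$ minimizes $J(\cdot,y)$, and put $\lambda_s=v_s(q+y_s)$. Then $\E\lambda=\pi$, and there is $\Lambda\ge0$ such that
\[
G(q,y)=\Lambda+\E[\lambda y-\phi(y)],\qquad G^*\le\Lambda+\E\phi^*(\lambda).
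\]
\end{lemma}

\section{Options Markets and Competitive Equilibrium}\label{sec:options}

\subsection{Options Market}
The market lists strike prices $0<k_1\le\dots\le k_K$; the case $K=1$ is that of \cite{source}. A day ahead, the LSE buys $x_j$ options of type $j$ at the option price $\pi_j^o$. The aggregator can sell any $x$ in $\Delta=\{x\ge0:\sum_jx_j\le Y\}$. In state $s$ the LSE exercises $e_{sj}\in[0,x_j]$ options of type $j$, pays $k\cdot e_s$, and receives $y_s=\sum_je_{sj}$. By convexity, exercise minimizes $k\cdot e_s+h_s(q+y_s)$ exactly when
\begin{equation}\label{eq:exercise}
(\lambda_s-k_j)e_{sj}=(\lambda_s-k_j)_+\,x_j\quad\text{for all }j,\qquad\text{where }\lambda_s=v_s(q+y_s).
\end{equation}
An \emph{outcome} for the strikes $k$ is a schedule obtained from some $q\ge0$ and $x\in\Delta$ by almost surely optimal exercise.

\begin{definition}[Competitive Equilibrium]\label{def:ce}
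Prices $\pi^o$ and decisions $(q,x,e)$ with $x\in\Delta$ form a competitive equilibrium if:
\begin{enumerate}
\item[(i)] $(q,x,e)$ minimizes $\pi q+\pi^o\cdot x+\E[k\cdot e+h(q+y)]$ over $q\ge0$, $x\ge0$ and $0\le e_s\le x$;
\item[(ii)] for some forecast $x'\mapsto e(x')$ with $0\le e_s(x')\le x'$ and $e(x)=e$, the volume $x$ maximizes over $x'\in\Delta$ the profit
\[
\pi^o\cdot x'+\E\Big[k\cdot e(x')-\phi\Big(\sum\nolimits_je_j(x')\Big)\Big].
\]
\end{enumerate}
The forecast is \emph{proportional} if $e_{sj}(x')=r_{sj}x'_j$ with rates $r_{sj}$ independent of $x'$.
\end{definition}

A proportional forecast describes a seller who takes exercise rates as given, along with prices. The definition in \cite{source} leaves the forecast implicit, and its first-order conditions hold partial exercise fixed. We allow any forecast that never expects more options to be exercised than were sold. Our equilibrium guarantee is not claimed for solutions of those first-order conditions that fail (ii). Our upper bounds on efficiency cover all outcomes, and so do not depend on the equilibrium notion.

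\begin{theorem}\label{thm:exist}
For every environment and every list of positive strikes, there is a competitive equilibrium with a proportional forecast.
\end{theorem}

\subsection{Optimal Strike Prices}
For curtailment levels $X\in[0,Y]^K$, set $X_0=0$ and
\[
g_X(\lambda)=\max_{0\le j\le K}\big(\lambda X_j-\phi(X_j)\big).
\]
Let $\M$ be the set of laws on $[0,\bar\pi]$ with mean $\pi$, and define
\begin{equation}\label{eq:eta}
\eta_K=\max_{X\in[0,Y]^K}\ \min_{\mu\in\M}\ \frac{\E_\mu g_X}{\E_\mu\phi^*}\ \le 1 .
\end{equation}
The denominator is at least $\phi^*(\pi)>0$, and the extrema are attained by continuity and compactness. Repeated levels can be replaced by new ones without lowering $g_X$, so a maximizer can be taken with $0<X_1<\dots<X_K$. The \emph{chord volumes} and \emph{chord strikes} of such levels are
\begin{equation}\label{eq:chord}
\hat x_j=X_j-X_{j-1},\qquad k_j=\frac{\phi(X_j)-\phi(X_{j-1})}{X_j-X_{j-1}} .
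\end{equation}
The next two theorems are our main result.

\begin{theorem}\label{thm:main}
(a) List the chord strikes of a maximizer in \eqref{eq:eta}. In every environment, every competitive equilibrium has efficiency at least $\eta_K$. The same holds if the LSE is simply given the chord volumes and chooses $q$ and $e$ optimally.

(b) For any $K$ strikes and any $\epsilon>0$, there is an environment in which every outcome has efficiency less than $\eta_K+\epsilon$.
\end{theorem}

The strikes in (a) depend only on $\phi$, $\pi$ and $\bar\pi$. By (b), their guarantee cannot be improved by other strikes, by selecting among equilibria, or by writing the day-ahead purchase into the contract as in the redesigned market of \cite{source}.

To evaluate $\eta_K$, define
\[
R=\frac{\bar\pi-a}{\pi-a}>1,\qquad \omega=\operatorname{arccosh}\sqrt R,
\]
and let $\tau>0$ solve
\begin{equation}\label{eq:tau}
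\frac{\cosh((K+\frac12)\tau)}{\cosh(\tau/2)}=\sqrt R .
\end{equation}
The left side increases strictly from $1$ to $\infty$, so $\tau$ is unique. It also lies between $\cosh K\tau$ and $\cosh((K+\frac12)\tau)$, so
\begin{equation}\label{eq:taubounds}
\omega/(K+\tfrac12)\le\tau\le\omega/K .
\end{equation}

\begin{theorem}\label{thm:quad}
Let $\phi(y)=ay+by^2/2$ and $U_j=\sinh(j\tau)/\sinh\tau$. Then
\[
\eta_K=\frac1{\cosh^2\tau},
\]
and Theorem \ref{thm:main}(a) holds with the strikes
\begin{equation}\label{eq:strikes}
k_j=a+(\pi-a)\sqrt R\left(\frac{U_j^2}{U_{K+1}}-\frac{U_{j-1}^2}{U_K}\right),\qquad j=1,\dots,K .
\end{equation}
In particular, for a single option,
\[
\eta_1=\frac4{(1+\sqrt R)^2},\qquad k_1=a+(\pi-a)\frac{\sqrt R}{1+\sqrt R}.
\]
\end{theorem}

The quadratic case controls every disutility whose curvature is bounded above and away from zero.

\begin{proposition}\label{prop:curv}
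If $\phi$ is twice differentiable with $0<b\le\phi''\le\gamma b$ on $[0,Y]$, then
$\gamma^{-1}\tanh^2\tau\le1-\eta_K\le\gamma\tanh^2\tau$.
\end{proposition}

\subsection{Design with Full Information}
Now let the designer know the environment and choose the strikes, the volumes and the day-ahead purchase. Only exercise is left to the LSE. Let $G_K$ be the supremum of the gain over all lists of $K$ strikes and all their outcomes, and put
\[
\rho_K=\inf_{\text{environments}}G_K/G^* .
\]
Theorem \ref{thm:main} gives $\rho_K\ge\eta_K$. The optimal design of \cite[Theorems 3 and 4]{source} minimizes system cost over the strike and the volume, for a prescribed value of $q+x$. With volume limited to $Y$, its gain is at most $G_1$, and $G_1$ is the supremum obtained by varying the prescribed value as well.

\begin{theorem}\label{thm:informed}
Let $\phi(y)=ay+by^2/2$.
\begin{enumerate}
\item[(a)] For every $R>1$, $\displaystyle\ \frac2{10+\ln R}\le\rho_1\le\frac2{2+\ln R}$.
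\item[(b)] For every $K$, $\displaystyle\ \rho_K\le\frac{K+1}{\omega}\tanh\frac{\omega}{K+1}$.
\item[(c)] For fixed $R$ and $K\to\infty$, $\displaystyle\ 1-\rho_K\sim\frac{\omega^2}{3K^2}\ $ and $\displaystyle\ 1-\eta_K\sim\frac{\omega^2}{K^2}$.
\end{enumerate}
\end{theorem}

As $R\to1$, both $\eta_1$ and $\rho_1$ equal $1-(R-1)/2+O((R-1)^2)$, so information adds little to the guarantee. As $R\to\infty$, information raises the guarantee from about $4/R$ to about $2/\ln R$, but does not keep it away from zero.

\section{Case Studies}\label{sec:case}

\noindent 1. \emph{A Narrow Price Range:} The study in \cite{source} has $\pi=26.76$, $\bar\pi=31.71$ and $\phi(y)=15y+15y^2$, so $R\approx1.421$. We may take $Y=0.557$. This is below the reported purchase of $1.35$ without demand response, so Assumption \ref{as:size} holds. Theorems \ref{thm:quad} and \ref{thm:informed} give the following values.
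\begin{center}
\begin{tabular}{c|l|c|c}
$K$ & strikes (\$/MWh) & $\eta_K$ (rounded down) & upper bound on $\rho_K$\\\hline
1 & 21.40 & 0.832 & 0.851\\
2 & 19.31, 26.53 & 0.940 & 0.987\\
3 & 18.25, 23.91, 28.22 & 0.969 & 0.993
\end{tabular}
\end{center}
The costs simulated in \cite{source} correspond to an efficiency of $0.992$ at the optimal strike. That figure depends on the distributions used. With the same $\pi$, $\bar\pi$ and $\phi$, there are environments in which no single option exceeds $0.851$.

\vspace{0.1cm}
\noindent 2. \emph{Scarcity Prices:} For quadratic disutility and $R=100$, we have $\eta_1=4/121$ and $\rho_1<0.303$. By \eqref{eq:tau}, nine strikes are necessary and sufficient to guarantee $90\%$ without distributional information.

\section{Conclusion}\label{sec:concl}
Under Assumptions \ref{as:order}--\ref{as:size}, we have found the exact share of the value of demand response that $K$ distribution-free strike prices can guarantee, with closed forms for quadratic disutility. For a fully informed designer and quadratic disutility, our bounds are asymptotically sharp, but we have not determined $\rho_K$ at finite $K$ and $R$. Risk aversion and market power also remain to be treated.

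\begin{thebibliography}{99}
\bibitem{source} D. Muthirayan, D. Kalathil, S. Li, K. Poolla, and P. Varaiya, ``Selling demand response using options,'' arXiv:1906.01069, 2019.
\bibitem{kamat} R. Kamat and S. S. Oren, ``Exotic options for interruptible electricity supply contracts,'' \emph{Operations Research}, vol. 50, 2002.
\bibitem{alshehri} K. Alshehri, S. Bose, and T. Ba\c{s}ar, ``Cash-settled options for wholesale electricity markets,'' arXiv:1704.00369, 2017.
\bibitem{spyrou} E. Spyrou \emph{et al.}, ``Flexibility options: A proposed product for managing imbalance risk,'' arXiv:2410.19559, 2024.
\bibitem{zhu} K. Zhu, P. Alivand, J. Zhao, T. Zheng, and D. Bertsimas, ``Strike price optimization for ISO New England's day-ahead ancillary services,'' arXiv:2608.29366, 2026.
\bibitem{hubner} T. H\"ubner, ``On the design of stochastic electricity auctions,'' arXiv:2604.13603, 2026.
\bibitem{roberts} M. J. Roberts and M. Spence, ``Effluent charges and licenses under uncertainty,'' \emph{Journal of Public Economics}, vol. 5, 1976.
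\bibitem{unold} W. Unold and T. Requate, ``Pollution control by options trading,'' \emph{Economics Letters}, vol. 73, 2001.
\bibitem{martinez} V. Mart\'inez-de-Alb\'eniz and D. Simchi-Levi, ``Competition in the supply option market,'' \emph{Operations Research}, vol. 57, 2009.
\bibitem{chao} H.-P. Chao and R. Wilson, ``Priority service: Pricing, investment, and market organization,'' \emph{American Economic Review}, vol. 77, 1987.
\bibitem{bergemann} D. Bergemann, J. Shen, Y. Xu, and E. Yeh, ``Nonlinear pricing with finite information,'' Cowles Foundation Discussion Paper 1981, 2015.
\bibitem{wang} S. Wang, ``The power of simple menus in robust selling mechanisms,'' \emph{Management Science}, 2025.
\bibitem{vaneck} T. S. G. van Eck, P. Kleer, and J. S. H. van Leeuwaarden, ``Mean-variance finite-menu pricing,'' arXiv:2611.36348, 2026.
\bibitem{bhm} D. Bergemann, T. Heumann, and S. Morris, ``The optimality of constant mark-up pricing,'' arXiv:2301.13827, 2023.
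\bibitem{dubey} P. Dubey, J. Geanakoplos, and M. Shubik, ``Default and punishment in general equilibrium,'' \emph{Econometrica}, vol. 73, 2005.
\bibitem{roughgarden} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol. 62, 2015.
\bibitem{gray} R. M. Gray and D. L. Neuhoff, ``Quantization,'' \emph{IEEE Transactions on Information Theory}, vol. 44, 1998.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol. 8, 1958.
\end{thebibliography}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dual}}
The derivative of $J(\cdot,y)$ at $q$ is $\pi-\E\lambda$. It vanishes if $q>0$. If $q=0$ it is nonnegative, while $\E\lambda\ge\E v(Y)\ge\pi$. Hence $\E\lambda=\pi$ in both cases.

Put $z_s=q+y_s$. By convexity,
\begin{equation}\label{eq:tangent}
h_s(z')\ge h_s(z_s)+\lambda_sz_s-\lambda_sz'\qquad\text{for all }z'.
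\end{equation}
Let $\Lambda=J_{ndr}-\E[h(z)+\lambda z]$. Since $\E\lambda=\pi$, every schedule $(q',y')$ satisfies
\[
G(q',y')\le\Lambda+\E[\lambda y'-\phi(y')],
\]
with equality at $(q,y)$. This gives both relations. Taking $y'=0$ and $q'$ optimal without demand response gives $\Lambda\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:exist}}
For $(q,x)\in Z=[0,l]\times\Delta$, define
\[
r_{sj}=\int_0^1\I\{v_s(q+x_1+\dots+x_{j-1}+ux_j)>k_j\}\,du,\qquad e_{sj}=r_{sj}x_j .
\]
This rule exercises options in order of strike for as long as marginal value exceeds the strike. It is therefore optimal and satisfies \eqref{eq:exercise}.

By Assumption \ref{as:order} and $k_j>0$, for each $z$ at most one state has $v_s(z)=k_j$. As $s$ has a density, dominated convergence shows that $(q,x)\mapsto r$ is continuous into $L^1$. The bounded variables $y$ and $\lambda$ are then continuous in probability. Consequently
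\[
\pi_j^o=\E(\lambda-k_j)_+,\qquad F_0=\pi-\E\lambda,\qquad F_j=\E[r_j(\phi'(y)-k_j)]-\pi_j^o
\]
are continuous on $Z$. Apply Brouwer's theorem to the map sending $p\in Z$ to the projection of $p-F(p)$ on $Z$. This gives $p=(q,x)$ with
\begin{equation}\label{eq:vi}
F(p)\cdot(p'-p)\ge0\qquad\text{for all }p'\in Z .
\end{equation}
If $q=l$, then $\lambda=0$ and $F_0>0$, contradicting \eqref{eq:vi}. If $q=0$, then $F_0\ge0$ by \eqref{eq:vi} and $F_0\le0$ by Assumption \ref{as:size}. If $0<q<l$, then \eqref{eq:vi} gives $F_0=0$ directly. Thus $\E\lambda=\pi$.

Under the forecast $e_{sj}(x')=r_{sj}x_j'$, the aggregator's profit is concave in $x'$, with gradient $-(F_1,\dots,F_K)$ at $x$. So \eqref{eq:vi} gives condition (ii). By \eqref{eq:tangent}, any plan $(q',x',e')$ costs the LSE at least
\[
\E[h(z)+\lambda z]+\sum_j\big(\pi_j^ox_j'-\E[(\lambda-k_j)e_j']\big)\ \ge\ \E[h(z)+\lambda z].
\]
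By \eqref{eq:exercise}, the plan $(q,x,e)$ attains this bound, which gives condition (i). \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} Take any levels $0<X_1<\dots<X_K\le Y$, with chord volumes and strikes \eqref{eq:chord}. The strikes increase, so
\begin{equation}\label{eq:ladder}
g_X(\lambda)=\sum_j\hat x_j(\lambda-k_j)_+,\qquad k\cdot e\ge\phi\Big(\sum\nolimits_je_j\Big)\quad\text{for }0\le e\le\hat x .
\end{equation}
For the inequality, note that the least payment for a given total is the piecewise linear interpolant of $\phi$ at the levels, which lies above $\phi$.

Consider an equilibrium. By condition (i), $q$ minimizes $J(\cdot,y)$, so Lemma \ref{lem:dual} applies. The LSE could buy slightly more options of type $j$ and exercise the additional ones when $\lambda>k_j$. It could also scale $(x_j,e_j)$ down. Neither change lowers its cost, so
\[
\pi_j^o\ge\E(\lambda-k_j)_+,\qquad \pi_j^ox_j\le\E[(\lambda-k_j)e_j].
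\]
By the second inequality, the aggregator's equilibrium profit is at most $\E[\lambda y-\phi(y)]$. On the other hand, the aggregator could offer $\hat x$. By \eqref{eq:ladder}, strike payments would then cover its disutility under any feasible forecast. Its profit is thus at least $\pi^o\cdot\hat x\ge\E g_X(\lambda)$. Lemma \ref{lem:dual} now gives
\begin{equation}\label{eq:key}
G(q,y)\ge\Lambda+\E g_X(\lambda).
\end{equation}
If instead the LSE is given $\hat x$, Lemma \ref{lem:dual} still applies. Then \eqref{eq:exercise} and \eqref{eq:ladder} give $\lambda y-\phi(y)\ge\sum_j(\lambda-k_j)e_j=g_X(\lambda)$, so \eqref{eq:key} holds again.

The law of $\lambda$ belongs to $\M$. For a maximizer $X$ in \eqref{eq:eta}, we conclude that
\[
G(q,y)\ge\Lambda+\eta_K\E\phi^*(\lambda)\ge\eta_K\big(\Lambda+\E\phi^*(\lambda)\big)\ge\eta_KG^*.
\]

\emph{Part (b).} We use environments in which nearly all the risk is price risk. Let $\M_0$ be the set of atomless laws in $\M$. It is convex. It is also weakly dense in $\M$: replace $\theta$ by $(1-t)\theta+t\theta'$, where $\theta'$ is independent and has a law in $\M$ with a density, and let $t\downarrow0$.

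For strikes $k$, let $j(\theta)$ count the strikes strictly below $\theta$, and define
\[
g_{k,X}(\theta)=\theta X_{j(\theta)}-\phi(X_{j(\theta)})\le g_X(\theta).
\]

\begin{lemma}\label{lem:hard}
Fix $K$ and $\mu\in\M_0$. There are environments indexed by $\delta\downarrow0$ in which $G^*\ge\E_\mu\phi^*-o(1)$, and in which every outcome for strikes $k$ has gain at most
$\max_{X\in[0,Y]^K}\E_\mu g_{k,X}+o(1)$, uniformly in $k$.
\end{lemma}
\begin{proof}
Let $s$ be uniform, and let $\theta_s$ be the $(1-s)$-quantile of $\mu$, which is strictly decreasing. For $\delta<\min(1,l-Y)$, set
\[
\pi_s^{rt}=\theta_s+\delta(\bar\pi-\theta_s),\qquad P_s(z)=(z/\delta)^{1+s}\quad(0\le z\le\delta).
\]
Then $v_s(z)=\pi_s^{rt}$ for $z\le l-\delta$, and Assumptions \ref{as:order} and \ref{as:size} hold. Uniformly in $s$ and $z\ge0$, we have $h_s(z)=\theta_s(l-z)_++O(\delta)$. Since $\E\theta=\pi$, this gives $J_{ndr}=\pi l+O(\delta)$. Taking $q=0$ and optimizing $y$ gives $G^*\ge\E\phi^*(\theta)-O(\delta)$.

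Given an outcome, put $B=(l-q)_+$, $y'=\min(y,B)$ and $X_j=\min(x_1+\dots+x_j,B)$. Since $q+B\ge l$ and $\phi$ is increasing,
\[
G(q,y)\le\E[\theta y'-\phi(y')]+O(\delta).
\]
Suppose no strike lies in $[\theta_s,\theta_s+\delta\bar\pi]$, and let $j=j(\theta_s)$. Options of index above $j$ are not exercised. Those of index at most $j$ are exercised in full unless $\lambda_s<\theta_s$, which forces $q+y_s>l-\delta$. In either case $X_j-\delta\le y_s'\le X_j$.

The excluded states have probability at most $K\sup_t\mu([t-\delta\bar\pi,t])$, which tends to zero because $\mu$ is atomless. The function $\theta y-\phi(y)$ is bounded and uniformly Lipschitz in $y$, so the claim follows.
\end{proof}

Fix $k$ and $\epsilon$, and put $\Phi(X,\mu)=\E_\mu[g_{k,X}-(\eta_K+\epsilon)\phi^*]$. For every $X$, the bound $g_{k,X}\le g_X$, the density of $\M_0$, and \eqref{eq:eta} give $\inf_{\M_0}\Phi(X,\cdot)\le-\epsilon\phi^*(\pi)$.

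The function $\Phi$ is concave and continuous in $X$ on a compact convex set. It is affine in $\mu$ and continuous in total variation. Under these conditions Sion's theorem \cite{sion} gives $\inf_\mu\max_X\Phi=\max_X\inf_\mu\Phi$. Hence some $\mu\in\M_0$ has $\max_X\Phi(X,\mu)<0$. Lemma \ref{lem:hard} with small $\delta$ supplies the required environment. \qed

\subsection{Proof of Theorem \ref{thm:quad}}\label{sec:quadproof}
\emph{Normalization.} If $q_0$ is optimal without demand response, then
\begin{equation}\label{eq:gain}
G(q,y)=\pi(q_0-q)+\E\Big[\int_{q_0}^{q+y}v(z)\,dz-\phi(y)\Big].
\end{equation}
Gains and exercise decisions are therefore unchanged if we subtract $a$ from $\pi$, $v$ and the strikes, and subtract $ay$ from $\phi(y)$. We then measure prices in units of $\pi-a$ and energy in units of $(\pi-a)/b$. In these units $\pi=1$, $\phi(y)=y^2/2$ and $Y\ge R$. Prices range over an interval that contains $0$ and has right endpoint $R$. On this interval,
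\begin{equation}\label{eq:dist}
\phi^*(\lambda)=\tfrac12\lambda_+^2,\qquad \phi^*(\lambda)-g_X(\lambda)=\tfrac12D_X(\lambda)^2,\qquad D_X(\lambda)=\min_{0\le j\le K}|\lambda_+-X_j| .
\end{equation}

Let $0<\epsilon<1$. The inner minimum in \eqref{eq:eta} is at least $1-\epsilon$ exactly when the concave envelope of $D_X^2-\epsilon\lambda_+^2$ is nonpositive at the interior point $1$. By taking a supporting line, this holds exactly when there is $\beta$ with
\begin{equation}\label{eq:cover}
D_X(\lambda)^2\le\epsilon\lambda^2+\beta(1-\lambda)\qquad(0\le\lambda\le R).
\end{equation}
Negative prices impose no further condition, since $\lambda=0$ forces $\beta\ge0$.

\emph{A change of variable.} For $\sigma>0$ and $0<\kappa<1$, define
\[
m=\frac{\kappa^2}{2(1-\kappa)\sinh^2\sigma},\qquad Q(\lambda)=\lambda^2+2m(1-\lambda),
\]
\[
\xi(t)=\frac{\kappa}{\sinh^2\sigma}\left(\sinh^2(t/2+\sigma)-\frac{\sinh^2(t/2)}{1-\kappa}\right).
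\]
Direct calculation gives $\xi''=\xi-m$, $\xi(0)=\kappa$ and $\xi'(0)=\kappa\coth\sigma$. Thus $\xi'^2-Q(\xi)$ is constant and vanishes at $0$, so $\xi'^2=Q(\xi)$. Moreover,
\begin{equation}\label{eq:identity}
\xi(t')-\xi(t)=\tanh\Big(\frac{t'-t}2\Big)\big(\xi'(t)+\xi'(t')\big),
\end{equation}
because this identity holds for each of the functions $1$, $e^t$ and $e^{-t}$.

\emph{Lower bound on $\eta_K$.} Equation \eqref{eq:tau} says that $U_{K+1}-U_K=\sqrt R$. Choose $\sigma=\tau$ and $\kappa=1-U_K/U_{K+1}$. The ratio $\sinh(t+2\tau)/\sinh t$ decreases in $t>0$, and at $t=2K\tau$ it equals
\[
\frac{U_{K+1}}{U_K}\cdot\frac{\cosh((K+1)\tau)}{\cosh K\tau}>\frac1{1-\kappa}.
\]
Hence $\xi'>0$ on $[0,2K\tau]$. For $1\le j\le K+1$, put
\[
k_j=\xi(2(j-1)\tau)=\sqrt R\Big(\frac{U_j^2}{U_{K+1}}-\frac{U_{j-1}^2}{U_K}\Big),\qquad d_j=\xi'(2(j-1)\tau)\tanh\tau>0 .
\]
Then $d_1=k_1$ and $k_{K+1}=R$, and \eqref{eq:identity} gives $k_{j+1}-k_j=d_j+d_{j+1}$. The levels $X_j=k_j+d_j=k_{j+1}-d_{j+1}$, for $1\le j\le K$, increase within $(0,R)$. Their chord strikes are $(X_{j-1}+X_j)/2=k_j$, which is \eqref{eq:strikes}.

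For $j\ge1$, the convex function $(\lambda-X_j)^2-Q(\lambda)\tanh^2\tau$ vanishes at $k_j$ and $k_{j+1}$, so it is nonpositive between them. For $j=0$ it is negative at $0$ and vanishes at $k_1$. Therefore \eqref{eq:cover} holds with $\epsilon=\tanh^2\tau$ and $\beta=2m\epsilon$. These levels guarantee $1/\cosh^2\tau$.

\emph{Upper bound on $\eta_K$.} Suppose that \eqref{eq:cover} holds for some $X$ with $0<\epsilon<\tanh^2\tau$. Since $D_X(\lambda)=\lambda$ for small $\lambda>0$, we have $\beta>0$. Choose $0<\sigma<\tau$ with $\tanh^2\sigma>\epsilon$. As $\kappa$ ranges over $(0,1)$, $m$ ranges over $(0,\infty)$, so we can choose $\kappa$ with $2m\tanh^2\sigma=\beta$. Then
\[
D_X^2<Q\tanh^2\sigma\quad\text{on }[0,R].
\]
In particular $Q>0$ there, so $\xi$ increases from $\kappa$ to $R$ over some finite interval $[0,L]$.

Say that a level $X_j$ \emph{covers} $t\in[0,L]$ if $|\xi(t)-X_j|\le\xi'(t)\tanh\sigma$. Every $t$ is covered by some level. The level $X_0=0$ covers no $t>0$, because $\lambda^2\le Q(\lambda)\tanh^2\sigma$ is equivalent to $\lambda^2\le\kappa^2(1-\lambda)/(1-\kappa)$, which fails for $\lambda>\kappa$. By \eqref{eq:identity}, two points covered by the same level are at most $2\sigma$ apart. Hence $L\le2K\sigma$.

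Put $A=\sinh(L/2+\sigma)/\sinh\sigma$ and $B=\sinh(L/2)/\sinh\sigma$. The inequality of arithmetic and geometric means gives
\[
R=\xi(L)=A^2+B^2-(1-\kappa)A^2-\frac{B^2}{1-\kappa}\le(A-B)^2 .
\]
But
\[
0<A-B=\frac{\cosh((L+\sigma)/2)}{\cosh(\sigma/2)}\le\frac{\cosh((K+\frac12)\sigma)}{\cosh(\sigma/2)}<\sqrt R,
\]
since $\sigma<\tau$. This contradiction proves $\eta_K=1/\cosh^2\tau$.

For $K=1$, \eqref{eq:tau} reads $2\cosh\tau-1=\sqrt R$, which gives the stated formulas. \qed

\subsection{Proof of Proposition \ref{prop:curv}}
On $[a,\phi'(Y)]$, the second derivative of $\phi^*$ lies in $[1/(\gamma b),1/b]$. The line $\lambda X_j-\phi(X_j)$ is tangent to $\phi^*$ at $p_j=\phi'(X_j)$. For $\lambda\in[a,\bar\pi]$, therefore,
\[
\frac{(\lambda-p_j)^2}{2\gamma b}\le\phi^*(\lambda)-\lambda X_j+\phi(X_j)\le\frac{(\lambda-p_j)^2}{2b}.
\]
The case $j=0$ bounds $\phi^*$ itself, and $\phi^*=g_X=0$ below $a$. Thus $\E_\mu[\phi^*-g_X]/\E_\mu\phi^*$ is within a factor $\gamma$ of
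\[
\E_\mu\big[\min\nolimits_j(\max(\lambda,a)-p_j)^2\big]\big/\E_\mu(\lambda-a)_+^2 .
\]
The points $p_1,\dots,p_K$ range over $[a,\phi'(Y)]\supseteq[a,\bar\pi]$. By \eqref{eq:dist} and Theorem \ref{thm:quad}, the minimum over these points of the maximum over $\mu$ of the last ratio is $\tanh^2\tau$. \qed

\subsection{Proof of Theorem \ref{thm:informed}}
We use the units of Section \ref{sec:quadproof}. Lemma \ref{lem:hard} and $g_{k,X}\le g_X$ give
\begin{equation}\label{eq:rho}
\rho_K\le\max_X\E_\mu g_X\big/\E_\mu\phi^*
\end{equation}
for $\mu\in\M_0$. The functions $g_X$ are uniformly Lipschitz, so \eqref{eq:rho} extends to all $\mu\in\M$ by density.

For the lower bounds, fix an environment and an optimal schedule $(q^*,y^*)$. Write $V_s(u)=v_s(q^*+u)$ and $\lambda_s=V_s(y_s^*)$. Optimality of $y^*$ and Lemma \ref{lem:dual} give
\begin{equation}\label{eq:opt}
y^*=\lambda_+\le R,\qquad\E\lambda=1,\qquad G^*\ge\tfrac12\E\lambda_+^2 .
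\end{equation}

\vspace{0.1cm}
\noindent\emph{Part (a), upper bound.} Let $\theta\in[\frac12,R]$ satisfy $\mathbb P(\theta>t)=1/(4t^2)$ on $[\frac12,\frac R2]$ and $\mathbb P(\theta>t)=1/R^2$ on $[\frac R2,R)$. Integration gives $\E\theta=1$ and $\E\theta^2/2=(2+\ln R)/4$.

On the intervals $(0,\frac12]$, $[\frac12,\frac R2]$ and $[\frac R2,R]$, the function $\E(\theta-k)_+$ equals $1-k$, $1/(4k)$ and $(R-k)/R^2$ respectively. It is thus at most $1/(4k)$ for all $k>0$. For a single level $X$, this gives $\E g_X(\theta)=X\,\E(\theta-X/2)_+\le\frac12$. Now apply \eqref{eq:rho}.

\vspace{0.1cm}
\noindent\emph{Part (a), lower bound.} Inequality \eqref{eq:key} with the single level $1$, together with Jensen's inequality, gives $G_1\ge\frac12$.

Since $\E V(0)\ge1\ge\E V(R)$, there is $d\in[0,R]$ with $\E V(d)=1$. Then $q^*+d$ is optimal without demand response. Put
\[
\bar d=\max(d,1),\qquad C(k)=\E(\lambda-k)_+,\qquad A_s(u)=\int_{y_s^*}^u(\lambda_s-V_s(z))\,dz .
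\]
Each $A_s$ is convex, nonnegative, and zero at $y_s^*$. By \eqref{eq:gain} and $\E\lambda=1$,
\begin{equation}\label{eq:shift}
G(q^*+u,y)=\E\big[\lambda y-y^2/2+A(d)-A(u+y)\big].
\end{equation}
Hence $G^*=\E[\lambda_+^2/2+A(d)]$. We have $\lambda_+^2/2=\int_0^d(\lambda-k)_+dk+(\lambda-d)_+^2/2$. For $u\ge0$, also $V(u)>u$ exactly when $u<\lambda$. It follows that $G^*=T_1+T_2+T_3$, where
\[
T_1=\int_0^dC(k)\,dk,\qquad T_2=\E[A(d)\,\I\{\lambda\le d\}],\qquad T_3=\E\int_d^\infty(V(u)-u)_+\,du .
\]
We bound $T_1$ and $T_2$ using options that replace day-ahead energy, and $T_3$ using options that supplement it.

\emph{The terms $T_1$ and $T_2$.} Both vanish if $d=0$, so suppose $d>0$. For $0<k\le d/3$, use strike $k$, volume $2k$, and $u=d-2k\ge k$. Since $y^2/2\le ky$ on $[0,2k]$, \eqref{eq:shift} gives
\[
G_1\ge\E\big[(\lambda-k)y+A(d)-A(u+y)\big].
\]
Optimal exercise maximizes this integrand in each state. We may therefore insert any $y_s\in[0,2k]$.

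First insert $y=2k\,\I\{\lambda>k\}$. When $\lambda\le k$, we have $y^*\le u\le d$ and so $A(u)\le A(d)$. Hence
\begin{equation}\label{eq:call}
C(k)\le G_1/(2k)\qquad(0<k\le d/3).
\end{equation}
Next take $k=u=d/3$, and let $u+y$ be the point of $[d/3,d]$ nearest to $\lambda$. Then $(\lambda-k)y\ge0$. The difference $A(d)-A(u+y)$ is zero if $\lambda>d$, and equals $A(d)$ if $d/3\le\lambda\le d$. If $\lambda<d/3$, convexity shows that it is at least $\frac23A(d)$. Thus
\begin{equation}\label{eq:T2}
T_2\le\tfrac32G_1 .
\end{equation}
The function $C$ is nonincreasing and $1$-Lipschitz. If $d\le\frac32$, then \eqref{eq:call} gives $T_1\le d\,C(d/3)+d^2/18\le\frac32G_1+d^2/18$. If $d>\frac32$, split the integral at $\frac12$ and $d/3$. The three pieces are at most $\frac12G_1+\frac18$, $\frac12G_1\ln(2d/3)$ and $G_1$. In both cases,
\begin{equation}\label{eq:T1}
T_1\le\big(\tfrac32+\tfrac12\ln\bar d\big)G_1+\min\big(d^2/18,\tfrac18\big).
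\end{equation}

\emph{The term $T_3$.} For $k>0$, use strike $k$, volume $\min(2k,R)$, and day-ahead purchase $q^*+d$. Since $V\le R$, \eqref{eq:gain} gives $G_1\ge\E H(k)$, where
\[
H(k)=\int_0^{2k}(V(d+y)-y)\,\I\{V(d+y)>k\}\,dy .
\]
For $t>0$, let $n(t)$ be the length of the interval $\{y\ge0:V(d+y)>t\}$, and put $\nu(t)=\min(n(t),2t)$. Writing $V-y=(V-k)+(k-y)$ gives
\[
H(k)=\int_k^R\min(n(t),2k)\,dt+\big(k\nu(k)-\nu(k)^2/2\big).
\]
Both terms are nonnegative. Exchanging the integrals and discarding $t<\bar d$, we obtain
\[
\frac12H(\bar d/2)+\int_{\bar d/2}^RH(k)\frac{dk}{2k}\ \ge\ \int_{\bar d}^RN_t(\nu(t))\,dt,
\]
where
\[
N_t(\nu)=\frac12\min(\nu,\bar d)+\int_{\bar d/2}^t\min(\nu,2k)\frac{dk}{2k}+\frac\nu2-\frac{\nu^2}{4t}.
\]
For $t\ge\bar d$, this function is concave on $[0,2t]$, with
\[
N_t(0)=0,\qquad N_t(t)=\big(\tfrac34+\tfrac12\ln2\big)t>t,\qquad N_t(2t)=t .
\]
Hence $N_t(\nu(t))\ge\min(n(t),t)$. Computing the area in $T_3$ by horizontal slices now gives
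\begin{equation}\label{eq:T3}
T_3=\E\int_d^R\min(n(t),t-d)\,dt\le\frac{(\bar d-d)^2}2+\Big(\frac12+\frac12\ln\frac{2R}{\bar d}\Big)G_1 .
\end{equation}
Finally, $\min(d^2/18,\frac18)+(\bar d-d)^2/2\le\frac12\le G_1$. Adding \eqref{eq:T2}--\eqref{eq:T3} yields
\[
G^*\le\tfrac12(9+\ln2+\ln R)\,G_1\le\tfrac12(10+\ln R)\,G_1 .
\]

\vspace{0.1cm}
\noindent\emph{Part (b).} Let $c=\coth\omega$, and on $[0,2\omega]$ define
\[
\zeta(t)=c\sinh t-c^2\sinh^2(t/2),\qquad f=\zeta'.
\]
Then $\zeta(0)=0$, $\zeta(2\omega)=R$, $f(0)=c$, and
\begin{equation}\label{eq:zeta}
f'=\zeta-c^2/2,\qquad f''=f,\qquad f^2=\zeta^2+c^2(1-\zeta).
\end{equation}
Also $f>0$, because $f(t)/\cosh t$ decreases and $f(2\omega)=c(R-1)>0$.

Consider a subinterval $[t_1,t_2]$ of length $\ell>0$. Write $f_i=f(t_i)$ and
$I_p=\int_{t_1}^{t_2}(\zeta-\zeta(t_1))^pf^{-2}\,dt$. By \eqref{eq:zeta}, the derivatives of $\sinh(t-t_1)/f$ and $(\cosh(t-t_1)-1)/f$ are $f_1/f^2$ and $(\zeta-\zeta(t_1))/f^2$. Expanding $f^2$ in powers of $\zeta-\zeta(t_1)$ then gives
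\[
I_0=\frac{\sinh\ell}{f_1f_2},\qquad I_1=\frac{\cosh\ell-1}{f_2},\qquad I_2=\ell-f_1^2I_0-2f'(t_1)I_1 .
\]
Using $f_2=f_1\cosh\ell+f'(t_1)\sinh\ell$, we find
\begin{equation}\label{eq:cell}
\min_{x\in\mathbb R}\int_{t_1}^{t_2}\frac{(\zeta-x)^2}{f^2}\,dt=I_2-\frac{I_1^2}{I_0}=\ell-2\tanh(\ell/2).
\end{equation}

Let $\mu$ be the law of $\zeta(t)$ when $t$ has density proportional to $f^{-2}$ on $[0,2\omega]$. Its mean is $I_1/I_0$ for the whole interval, which is $c\tanh\omega=1$. So $\mu\in\M$, and \eqref{eq:zeta} gives $\int_0^{2\omega}\zeta^2f^{-2}dt=2\omega$.

Assigning each $\zeta(t)$ to its nearest level divides $[0,2\omega]$ into at most $K+1$ intervals. The right side of \eqref{eq:cell} is convex in $\ell\ge0$ and vanishes at $0$, so
\[
\int_0^{2\omega}\frac{D_X(\zeta)^2}{f^2}\,dt\ge2\omega-2(K+1)\tanh\frac\omega{K+1}.
\]
Part (b) follows from \eqref{eq:dist} and \eqref{eq:rho}.

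\vspace{0.1cm}
\noindent\emph{Part (c).} The statement about $\eta_K$ follows from Theorem \ref{thm:quad} and \eqref{eq:taubounds}. Part (b) gives $\liminf K^2(1-\rho_K)\ge\omega^2/3$. It remains to construct options with a matching loss, uniformly over environments.

Extend $\zeta$ beyond $[0,2\omega]$ by its tangent lines. It becomes an increasing bijection of $\mathbb R$, and $\ln f$ is Lipschitz with a constant depending only on $R$. Take a grid of mesh $\delta=2\omega/(K-1)$, shifted uniformly at random. At most $K$ of its cells meet $(0,2\omega)$. For each such cell $\mathcal C$, issue options for the units $\zeta(\mathcal C\cap[0,2\omega])$, with strike equal to the value of $\zeta$ at the midpoint of $\mathcal C$. Keep $q=q^*$.

The first strike may be nonpositive. Raising it to a small $\epsilon>0$ lowers the gain by at most $\epsilon R$. Since $G_K$ is a supremum, we may ignore this adjustment.

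Fix a state. The unit $y=\zeta(t)$ has strike $\zeta(t+W)$, where $W$ is uniform on $[-\delta/2,\delta/2]$. It is optimal for the LSE to exercise exactly those units whose value $V(y)$ exceeds their strike. The planner uses exactly those with $V(y)>y$. The loss is the integral of $|V(y)-y|$ over the units on which they disagree.

Put $\psi(t)=t-\zeta^{-1}(V(\zeta(t)))$. The probability of disagreement at $y=\zeta(t)$ is $(\frac12-|\psi(t)|/\delta)_+$. Since $V$ is nonincreasing, $\psi(t')-\psi(t)\ge t'-t$ for $t'\ge t$. Define $t^*$ by $\zeta(t^*)=y^*$. Either $\psi(t^*)=0$, or $t^*=0$ and $\psi(0)>0$. In both cases $|t-t^*|\le|\psi(t)|$ on $[0,2\omega]$.

Thus, wherever disagreement has positive probability, $t$ and $t-\psi(t)$ lie within $\delta$ of $t^*$. There we have
\[
|V(y)-y|\,dy\le(1+O(\delta))f(t^*)^2|\psi(t)|\,dt .
\]
Because $\psi$ does not contract distances, the expected loss in this state is at most
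\[
(1+O(\delta))f(t^*)^2\int_{\mathbb R}|z|\Big(\frac12-\frac{|z|}\delta\Big)_+dz=(1+O(\delta))f(t^*)^2\,\frac{\delta^2}{24}.
\]
The implied constants depend only on $R$. By \eqref{eq:zeta} and \eqref{eq:opt},
\[
\E f(t^*)^2=\E\lambda_+^2+c^2(1-\E\lambda_+)\le2G^*.
\]
Averaging over states and shifts, we conclude that
\[
1-\frac{G_K}{G^*}\le(1+O(\delta))\frac{\delta^2}{12}=(1+O(1/K))\frac{\omega^2}{3K^2}
\]
in every environment. This proves (c). \qed

\end{document}
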